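# Polynomial Depth Is Necessary for In-Context Policy Improvement with Value-Sized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen attention block can improve a policy by rereading one trajectory many times while storing only a table of action values. We prove that polynomially many rereadings are unavoidable for every choice of weights, pretraining and outer procedure. Let $n$ be the number of state–action pairs and $H$ the effective horizon. For each $\alpha>0$ we construct discounted Markov decision processes, with $n$ quasi-polynomial in $H$, on which returning an $H/4$-optimal policy from $L$ loops that each read $nW$ bits requires $L^3W>H^{1-\alpha}$. A value-sized readout therefore needs nearly $H^{1/3}$ loops. Subpolynomial depth needs nearly $nH$ bits per loop, which one loop of plain sampling matches. On the same tasks, one value-sized loop evaluates any fixed policy. The bounds are unconditional, and they extend to multi-pass streaming and distributed planning. The proof builds a decision process that stores nearly $H$ bits per state–action pair and lets a controller retrieve them one after another without losing value.

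## 1 Introduction

Attention layers can run temporal-difference (TD) updates in their forward pass (Wang et al., 2025; Xie et al., 2026). The paper *Constructive Softmax Training for Certified In-Context Policy Improvement* (Anonymous, 2026) turns this into a complete procedure. It trains one softmax block, freezes it, and loops it over a single stored trajectory. Each loop passes one number per state–action pair from the trajectory to the memory tokens.

That paper counts observations and computation separately, and it proves a general lower bound for observations. Its computational budget is $\widetilde O(H^2)$ loops, where $H=1/(1-\gamma)$, but its necessity results for depth concern only the prescribed TD update. This leaves a basic question. Could better pretraining find an update, with about the same memory, that improves a policy in a few loops?

The usual hard instances do not answer it. Chains and pointer-chasing tasks have deterministic transitions, so their whole model fits in $O(n\log n)$ bits and can be read in one loop. A hard task needs dense transition rows. But an entry of a dense row has only a small effect on values, and Bellman updates are nonexpansive. In a direct encoding of dependent lookups, the signal therefore shrinks geometrically. For a fixed policy there is also positive evidence, since Markov chains admit near-linear-size sparsifiers (Cohen et al., 2017).

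We show that control behaves differently. A maximizing agent can amplify small effects while using almost no additional states per stored bit.

**Our Contributions.**

**A depth lower bound for every read-only architecture.** We prove $L^3W>H^{1-\alpha}$ at constant relative accuracy, with a covered and rapidly mixing trajectory as the context. Any memory token may attend to any transition, and computation between loops is free.

**A nearly tight limit on compressing a decision process.** Agents that know their own transition rows exactly need $nH^{1-\alpha}/K$ bits to plan in $K/2$ rounds. For a subpolynomial number of rounds, no summary of the rows is substantially smaller than raw samples.

**A separation between evaluation and improvement.** On our tasks, one loop of $\widetilde O(n)$ bits evaluates a policy more accurately than the lower bound asks it to be optimized.

## 2 Related work

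Table 1 lists earlier lower bounds and the procedures they cover.

| Work | Procedures covered | Conclusion |
|---|---|---|
| Anonymous (2026) | One softmax TD update | Exact depth on a witness task |
| Goyal & Grand-Clément (2023); Lee & Ryu (2023) | Iterates obeying a span condition | Order $H$ Bellman updates |
| Salgia & Chi (2024) | Local Q-learning with intermittent averaging | $\widetilde\Omega(H)$ rounds for a collaborative speedup |
| arXiv:2612.12433 | Frozen keys and values, one small evolving query | Loop lower bound for pointer chasing |
| This work | Arbitrary readouts, including those larger than the value table | $L^3W>H^{1-\alpha}$ |

*Table 1: The models differ, so the exponents are not directly comparable.*

**Restricted planning algorithms.** The first three rows restrict how iterates are formed. Dereziński et al. (2026) allow any matrix–vector algorithm, but treat general linear systems. Shihab (2026) derives round bounds from distances in a communication network. Our model restricts neither the form of the queries nor who hears them. Jin et al. (2024; 2025) give upper bounds that combine full passes with sampled transitions.

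**Memory bottlenecks.** Pointer chasing (Nisan & Wigderson, 1993) is the standard tool against small states. Zhang (2026) gives a conditional separation for compressed looped Transformers. Assadi et al. (2019) prove polynomial pass lower bounds with superlinear memory for exact graph problems. We know of no earlier bound of that kind for approximate planning.

**Borrowed ideas.** We treat a decision process as a public-coin proof system (Papadimitriou, 1985; Goldwasser et al., 2015). The construction adapts offline memory checking (Blum et al., 1994), random access codes (Ambainis et al., 2002), and Bloom filters and one-probe membership schemes (Bloom, 1970; Buhrman et al., 2002). The communication lemma uses the bit-fixing method (Göös et al., 2017; Coretti et al., 2018), which Mao et al. (2025) applied to pointer chasing. The new step is a recursive amplifier whose clock and counter states also serve as storage.

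## 3 Setup and computational model

Consider a finite Markov decision process (MDP) with rewards in $[0,1]$ and discount $\gamma=1-1/H$, so values lie in $[0,H]$. Its $n=|\mathcal S||\mathcal A|$ state–action pairs are called addresses. A stationary policy $\pi$, possibly randomized, is $\epsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\epsilon$. The context is a trajectory $(S_t,A_t,R_{t+1},S_{t+1})_{t<m}$ of a fixed behavior policy. The notation $\widetilde O$ hides powers of $\log(nHm/\delta)$, where $\delta$ is the failure probability.

### 3.1 Looped readers

**Definition 3.1.** A *reader* with $L$ loops and bandwidth $M$ has a random seed and unlimited computation. In each loop it uses the seed and earlier readouts to choose a commutative monoid with at most $2^M$ elements and a map $\phi$ into it. It receives the readout
$$\sum_{t<m}\phi(t,S_t,A_t,R_{t+1},S_{t+1}).$$
After $L$ loops it returns a policy.

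**Why does this cover attention?** Suppose transition tokens attend only to memory tokens and to themselves. The state of a transition token is then a function of its record, its position and the earlier readouts. A softmax head that reads the context is determined by a sum for its numerator and a sum for its denominator.

Round the summands to $b$-bit fixed point and add them exactly. A sublayer with $q$ query–head pairs and value dimension $d_v$ is then one loop of bandwidth $O(qd_v(b+\log m))$. The block of Anonymous (2026) has $q=n$ and $d_v=1$, and its re-encoding of successor actions is part of $\phi$. Feed-forward layers, attention among memory tokens and the outer procedure are unrestricted, provided they learn about the context only through the loops.

### 3.2 Assumptions

Our hard tasks satisfy the deployment assumption of Anonymous (2026).

**Assumption 3.2 (Coverage and mixing).** The behavior chain on addresses gives every address stationary mass at least $\mu_0$. From any start, its total-variation distance to stationarity after $t$ steps is at most $C_{\rm mix}r_{\rm mix}^t$, with $r_{\rm mix}<1$.

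We also use a model without sampling error. In *distributed planning*, the rewards are public and the transition rows are divided among $K$ agents. In each *sweep*, the agents write messages of prescribed lengths on a shared board, in a fixed order. The policy is computed from the final board. Public and private randomness are allowed. A sweep can simulate a round of simultaneous messages.

## 4 Main results

Fix $\alpha\in(0,1)$, and let $H$ be sufficiently large in terms of $\alpha$.

**Theorem 4.1 (Depth and bandwidth of policy improvement).** *Let $L,W$ be positive integers with*
$$L^3W\le H^{1-\alpha}.\tag{1}$$
*There is a family of three-action MDPs with a common state space, initial state and reward function, and with $\log n=O((\log H)^{1+3/\alpha})$, such that:*

1. *Uniform behavior satisfies Assumption 3.2 with $\mu_0=1/(300Hn)$ and absolute mixing constants.*
2. *For every $m\le\exp(H^{1/4})$ and every reader with $L$ loops and bandwidth $nW$, there is a member on which the reader returns an $H/4$-optimal policy with probability at most $1/10$.*

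The reader may depend on the family, so pretraining is unrestricted. No certificate is demanded, so the bound also applies to certified procedures. When $m$ is polynomial in $n$, every logarithmic factor is $H^{o(1)}$. Bandwidth $\widetilde O(n)$ therefore forces $L\ge H^{(1-\alpha)/3-o(1)}$.

**Theorem 4.2 (Communication for planning).** *Let $2\le K\le\sqrt H$. There is a family of two-action MDPs with the same bound on $n$, acyclic apart from two absorbing states, and a division of their rows among $K$ ordered agents, with the following property. Every protocol with at most $K/2$ sweeps and at most $nH^{1-\alpha}/K$ bits in total returns an $H/4$-optimal policy with probability at most $1/10$ on some member.*

**Corollary 4.3 (Streaming).** *Under (1), no randomized $L$-pass algorithm with $nW$ bits of memory returns an $H/4$-optimal policy with probability above $1/10$ for every two-action MDP given as a stream of its nonzero transition probabilities.*

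Two upper bounds place these results.

**Proposition 4.4 (What one loop can do).** *On the tasks of Theorem 4.1, a context of length $m=\widetilde O(nH^2)$ suffices for each of the following, with probability at least $1-\delta$.*

1. *One loop of bandwidth $\widetilde O(nH)$ returns an $H/4$-optimal policy.*
2. *One loop of bandwidth $\widetilde O(n)$ estimates $V^\pi$ within $H/50$ at every state, for any deterministic $\pi$ fixed in advance.*

*For every MDP, one sweep of $\widetilde O(nH)$ bits solves distributed planning to accuracy $H/4$.*

The context thus contains enough information, and the obstacle is computational. Since $\alpha$ is arbitrary, the horizon exponent of the required bandwidth is exactly one at subpolynomial depth.

**Scope.** The depth exponent $1/3$ is not matched here: value iteration uses $\widetilde O(H)$ value-sized loops. The hard instances have quasi-polynomial size and very large constants. Architectures in which transition tokens attend to one another lie outside Definition 3.1.

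## 5 Proof outline

We encode $K$ secret permutations of a set of $N$ pointers in an MDP with far fewer than $KN$ addresses. A good policy must identify where the permutations, applied in sequence, send the zero pointer.

**One row stores many weak bits.** A distribution on $2k$ sign vectors can give each of $k$ coordinates a prescribed mean, either $0$ or $-k^{-1/2}$. One row therefore stores $k$ bits. Many rows share the same successors, so the successors add little to the state count.

**Amplification also provides storage.** Reading one such bit reliably takes about $k$ trials and a counter of range $\sqrt k$. A copy of the row for each clock and counter value would cost $k^{3/2}$ states and erase the gain.

We amplify in levels instead. One level makes $B$ trials and has about $B^{3/2}$ pairs of clock and counter values. These pairs index the hash functions of a Bloom filter that holds words of $c\approx B^{3/2}/\log H$ bits. To assert one bit, the controller must name the word containing it, and a false word fails at most pairs. Each level multiplies the bias by order $\sqrt B$ and loses only a factor $O(\log H)$ in bits per state. Taking $B$ to be a high power of $\log H$ keeps the total loss below $H^\alpha$.

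**The state never holds the whole pointer.** Storing the pointer would take $N$ states. Parts of it are therefore erased, leaving only a random additive tag, and the controller resupplies them when needed. A false value corrupts the pointer, and the controller can repair it only by predicting future coins.

**Few messages reveal few links.** A protocol that learns a small fraction of each permutation advances about one link per sweep. After $K/2$ sweeps, the final pointer is still nearly uniform.

**Completing the proof of Theorem 4.1.** We add a restart action, so the behavior trajectory splits into short excursions that each involve one permutation. Then $K=2L$ agents can simulate a reader with $2L^2nW$ bits. Under (1), this is $o(KN)$. Appendix A.5 gives the details.

## 6 Conclusion

For policy improvement from a read-only context, a value-sized readout forces depth polynomial in the horizon. Avoiding that depth takes nearly as much bandwidth as copying a sampled model into memory. The exact depth exponent, and the existence of hard instances of polynomial size, remain open.

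## Guide to the appendix

Appendices A.1–A.2 define the MDP and count its states. Appendix A.3 analyzes a controller that resupplies values truthfully, and Appendix A.4 treats arbitrary controllers. Appendix A.5 proves the statements of Section 4. Appendix B contains three supporting lemmas. All asymptotics are for fixed $\alpha$ and $H\to\infty$, uniformly over $2\le K\le\sqrt H$.

## A Main results

### A.1 Parameters and pointers

Put $h=\log_2H$, and choose the following integers in order:

- $c$ is the least power of two with $c\ge h^{3/\alpha}$.
- $J=2\lceil h\rceil$ and $D=11cJ$.
- $B$ is the least power of four with $B^{3/2}\ge128D$, and $Y=4\sqrt B$.
- $d$ is the largest integer with $(4B)^d\le H/(Kc^6)$.
- $k=256(B/16)^d$ and $I=4^{d+6}\lceil h\rceil$.

We have $c\le B^{3/2}=O(ch)$. Hence $B\ge h^{2/\alpha}$ and $d\le\alpha h/(2\log_2h)$. For every constant $C\ge 1$ it follows that
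$$C^d=H^{o(1)},\qquad h^d\le H^{\alpha/2},\qquad H^{1-o(1)}/K\le k\le H.\tag{2}$$
Set $\beta_j=k^{-1/2}(\sqrt B/4)^j$. These numbers increase to $\beta_d=1/16$.

A *pointer* is a tuple
$$\theta=(p,x,z,b_1,\dots,b_d)\in\Theta=\mathbb F_2^D\times[k]\times\{0,1\}^{2c}\times[c]^d .$$
All components are viewed as bit strings and added modulo two. We call $p$ the *head*. There are $N=2^{D+2c}c^dk$ pointers. Since $c^d\le H^{3/2}$, at most $2^{3c}$ pointers share a head, and $\Delta=\log_2N\le c^2$.

Given permutations $f_1,\dots,f_K$ of $\Theta$, let $\theta^\star=f_K(\cdots f_1(0)\cdots)$, with head $p^\star$.

A *gate* on coordinate $i$ is a bijection that adds $F(\theta)\in\mathbb F_2$ to bit $i$ of $\theta$, where $F$ does not depend on that bit. By the theorem of Beneš (1964), every permutation of $\mathbb F_2^\Delta$ is a composition of $2\Delta-1$ gates on the coordinates $1,2,\dots,\Delta,\dots,2,1$. Fix such a decomposition of each $f_t^{-1}$.

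### A.2 The decision process

We describe the MDP as a program with a fixed instruction schedule. The controller *supplies* a string one bit per step, through its two actions. At all other steps the two actions have the same effect. There are absorbing states *accept* and *reject*, and the reward is the indicator of accept.

**Slots and states.** The program has pointer slots $x,z,b_1,\dots,b_d$ and scratch slots $v_1,\dots,v_d\in\{0,1\}^c$. A nonabsorbing state consists of:

- the clock, a register $s\in\mathbb F_2^D$, and a workspace of $2c$ bits;
- one coin for each slot;
- for each level $j\in[d]$, an integer counter $y_j\in[-Y,Y]$ and a color $e_j\in[2^{13}]$;
- a bit $u$, a sign, and an integer tally in $[-I,I]$.

At unreachable states, results that leave their range are clipped. The content of a slot is in the workspace only while the slot is open.

**Hiding and opening.** A *link* $\lambda$ is a Hide instruction of the unrolled program together with the next Open of the same slot. For every link, coin $\kappa\in\{0,1\}$, label $y\in[-Y,Y]$ and content $\zeta$, draw independently and uniformly a *tag* $\rho_\lambda(\kappa,y,\zeta)\in\mathbb F_2^D$. Likewise draw a color $\chi_\lambda(y,\zeta)\in[2^{13}]$ for every link, label and content. These tables are part of the description of the MDP.

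The label of a link of $v_j$ is the counter $y_j$, which stays constant during the link. Pointer slots use label $0$, which we omit.

- **Hide:** flip a fair coin $\kappa$, add $\rho_\lambda(\kappa,y,\zeta)$ to $s$, store $\kappa$, and erase the content $\zeta$.
- **Open:** the controller supplies a content $\zeta'$, and $\rho_\lambda(\kappa,y,\zeta')$ is added to $s$.

An Open with $\zeta'\ne\zeta$ is a *lie*. For the analysis, a hidden slot retains the content it had when hidden. Define
$$p=s+\text{(sum of the tags of all hidden slots)}.$$
This head and the contents of the pointer slots form the *current pointer* $\theta$, a function of the history. Hides and truthful Opens leave $\theta$ unchanged. A lie adds
$$\rho_\lambda(\kappa,y,\zeta)+\rho_\lambda(\kappa,y,\zeta')\tag{3}$$
to the head. If the slot is a pointer slot, the lie also adds $\zeta+\zeta'$ to it.

**Membership tests.** The routine $\mathrm{Test}_j(\mathcal T)$ returns a sign. It starts with all pointer slots and $v_{j+1},\dots,v_d$ hidden. Its *query* is $(a,x,z,b_1,\dots,b_j)$, where $a$ is $p$ plus the tags of the slots $b_{j'},v_{j'}$ with $j'>j$. The query is *true* if it belongs to $\mathcal T$.

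> **Algorithm 1: the membership test**
>
> $\mathrm{Test}_0(\mathcal T)$, where $x$ is hidden with link $\lambda$ and coin $\kappa$:
>
> 1. Open $z$.
> 2. In a single transition, draw $w\in\{\pm1\}^k$ from the $2k$ vectors of Lemma B.1, and Hide $z$. With $s$ taken before this Hide, the law of $w$ satisfies, for every $x'\in[k]$,
> $$\mathbb E\,w(x')=-k^{-1/2}\,\mathbf 1\{(s+\rho_\lambda(\kappa,x'),x',z)\notin\mathcal T\}.$$
> 3. Open $x$, store the sign $w(x)$, erase $w$, and Hide $x$. Return the sign.
>
> $\mathrm{Test}_j(\mathcal T)$ for $j\ge1$:
>
> 1. Open $b_j$. The controller supplies $v_j$, and bit number $b_j$ of $v_j$ is overwritten with $1$. Hide $b_j$, with link $\lambda$ and coin $\kappa$. Set $y_j=0$.
> 2. For $i=1,\dots,B$, with $\lambda_i$ the link begun in this iteration:
>    - Set $e_j=\chi_{\lambda_i}(y_j,v_j)$ and Hide $v_j$, with coin $\kappa'$.
>    - Run $\mathrm{Test}_{j-1}(\mathcal T[\kappa,i,y_j,\kappa',e_j])$, then Open $v_j$.
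>    - If $|y_j|<Y$, add the returned sign to $y_j$.
> 3. Erase $v_j$. Return a random sign with mean $y_j/Y$.

To define the child sets, write $\xi=(x,z,b_1,\dots,b_{j-1})$. For $\ell\in\mathbb F_2^D$, let the *correct word* $v^\star(\ell,\xi)\in\{0,1\}^c$ have bits
$$v^\star(\ell,\xi)_b=\mathbf 1\{(\ell+\rho_\lambda(\kappa,b),\xi,b)\in\mathcal T\}.\tag{4}$$
Then, with $\ell$ and $\xi$ ranging over all values,
$$\mathcal T[\kappa,i,y,\kappa',e]=\big\{\big(\ell+\rho_{\lambda_i}(\kappa',y,v^\star(\ell,\xi)),\,\xi\big):\ \chi_{\lambda_i}(y,v^\star(\ell,\xi))=e\big\}.\tag{5}$$

**The main program.**

1. The controller supplies $s$, called the *initial head*. It then supplies the pointer slots one at a time, and each is hidden at once.
2. For $t=K,\dots,1$, *stage* $t$ begins with $2k$ idle steps and then processes the gates of $f_t^{-1}$ in order. For a gate with function $F$:
   - The controller supplies a bit $u$.
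   - Run $\mathrm{Test}_d(F^{-1}(u))$ a total of $I$ times. Reject if the signs sum to at most $-I2^{-d}/32$.
   - *Flip:* add $u$ to the gate's coordinate. A head coordinate is changed directly in $s$. Otherwise the slot is opened, changed and hidden.
3. Open the pointer slots one at a time, rejecting unless each is zero. Accept if $s=0$, and reject otherwise.

The query of $\mathrm{Test}_d$ is the current pointer. The set $\mathcal T$ of any call is determined by the clock, $u$, and the coins, counters and colors of the enclosing calls. All of these are in the state, so the process is Markov. The workspace holds at most one slot, or a pair $(b_j,v_j)$, or $x$ with the index of $w$. Each fits in $2c$ bits.

The only rows that depend on the permutations are those in step 2 of $\mathrm{Test}_0$. In stage $t$ they depend on $f_t$ alone.

**Lemma A.1 (Size).** *The program takes $T\le H/100$ steps. Moreover $\log n=O(h^{1+3/\alpha})$ and*
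$$KN/n\ge H^{1-\alpha/2-o(1)}/K.\tag{6}$$

*Proof.* A run of $\mathrm{Test}_d$ contains at most $2B^d$ calls, and each accounts for $O(c)$ steps. Hence
$$T=O(K\Delta IB^dc)=O(Kc^4(4B)^d)=O(H/c^2).$$
The clock takes $KB^dH^{o(1)}$ values. The counters jointly take $B^{d/2}H^{o(1)}$ values. The remaining fields, apart from $s$ and the workspace, take $H^{o(1)}$ values. Using $B^{3/2}=O(ch)$ and (2),
$$n\le K2^{D+2c}B^{3d/2}H^{o(1)}\le K2^{D+2c}c^dH^{\alpha/2+o(1)}=\frac{KN}{k}H^{\alpha/2+o(1)}.$$
This gives (6) and $\log n=O(D)$. ∎

### A.3 Tests without lies

Fix a call at level $j\ge1$, its set $\mathcal T$, its coin $\kappa$, and a triple $(\ell,\xi,v)$ with $v\ne v^\star(\ell,\xi)$. A *cell* is a pair $(i,y)$ with $i\in[B]$ and $|y|<Y$. It is *bad* for the triple if, for some coin $\kappa'$,
$$(\ell+\rho_{\lambda_i}(\kappa',y,v),\xi)\in\mathcal T[\kappa,i,y,\kappa',\chi_{\lambda_i}(y,v)].$$

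**Lemma A.2 (Few false positives).** *Fix the permutations. With probability $1-o(1)$ over tags and colors, every such triple, for every call, set and coin, has at most $B^{3/2}/64$ bad cells.*

*Proof.* The function $v^\star$ depends only on the permutations, on $\lambda$, and on links of enclosing calls. Condition on their tables. The tables of $\lambda_1,\dots,\lambda_B$ remain independent and uniform.

If a cell is bad through $\kappa'$, some $\ell'$ with $v'=v^\star(\ell',\xi)$ satisfies
$$\ell'+\rho_{\lambda_i}(\kappa',y,v')=\ell+\rho_{\lambda_i}(\kappa',y,v),\qquad\chi_{\lambda_i}(y,v')=\chi_{\lambda_i}(y,v).$$
If $v'=v$, then $\ell'=\ell$, contradicting $v\ne v^\star(\ell,\xi)$. If $v'\ne v$, the two equalities hold with probability $2^{-D-13}$. Summing over $\ell'$ and $\kappa'$, a cell is bad with probability at most $2^{-12}$.

Different cells use different table entries, so these events are independent. There are at most $8B^{3/2}$ cells. With $r=B^{3/2}/64\ge2D$, the probability of at least $r$ bad cells is at most $(512\,\mathrm e\cdot2^{-12})^r\le2^{-2D}$.

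There are at most $H$ calls. Each has at most $2(2^{15}(2Y+1))^d\le H$ possible sets, two coins, and $2^{D+4c}$ triples. The union bound is $o(1)$. ∎

**Lemma A.3 (Amplification).** *Assume the event of Lemma A.2. Condition on any history up to the start of a call of $\mathrm{Test}_j$, and let the controller tell no lie during the call. Then:*

1. *The returned sign has mean in $[-\beta_j,0]$.*
2. *If the query is false, the mean is at most $-2^{-j}\beta_j$.*
3. *If the query is true, some such strategy achieves mean $0$ or more precisely supplies only true queries to all subcalls.*

One point of timing matters for part 3. The correct word (4) depends on the coin $\kappa$ of the Hide of $b_j$. We therefore execute step 1 of $\mathrm{Test}_j$ in this order: open $b_j$, flip and store the coin $\kappa$ of the coming Hide, let the controller supply $v_j$, overwrite the bit, and complete the Hide. A link is regarded as beginning when its coin is flipped. The state space is unchanged.

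*Proof.* For $j=0$, the register equals $a+\rho_\lambda(\kappa,x)$ after $z$ is opened. The mean of $w(x)$ is therefore $0$ for a true query and $-\beta_0$ for a false one.

Let $j\ge1$, let the query be $(a,\xi,b)$, and put $\ell=a+\rho_\lambda(\kappa,b)$. Let $v$ be the word after overwriting. Subcall $i$ has query $(\ell+\rho_{\lambda_i}(\kappa',y_j,v),\xi)$. By induction, each subcall has conditional mean in $[-\beta_{j-1},0]$. The final counter thus has mean in $[-B\beta_{j-1},0]$. Since $B\beta_{j-1}/Y=\beta_j$, this proves part 1.

If the query is true, then $v^\star(\ell,\xi)_b=1$ by (4). The controller supplies $v^\star(\ell,\xi)$, which the overwrite leaves unchanged. By (5), every subquery is true. Induction makes the counter a martingale, which proves part 3.

If the query is false, then $v_b=1\ne v^\star(\ell,\xi)_b$. Condition on the history through step 1, which fixes the bad cells. We have $\beta_{j-1}\le1/(4\sqrt B)$. Lemma B.2 shows that, in expectation, at least $B/2$ iterations occur at cells that are not bad. Their subqueries are false and their signs are added to the counter. The other iterations contribute nonpositive means. The returned sign therefore has mean at most
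$$-\frac{B}{2Y}\,2^{-(j-1)}\beta_{j-1}=-2^{-j}\beta_j.\qquad∎$$

Since $\beta_d=1/16$, the rejection threshold lies halfway between the means in parts 2 and 3. By the Azuma–Hoeffding inequality, the $I$ lie-free repetitions of a gate accept a false bit with probability at most
$$\exp(-I4^{-d}/2048)\le H^{-2}.\tag{7}$$
The same bound holds for rejecting a true bit under the strategy of part 3.

### A.4 Lies and the value gap

Call a gate *wrong* in a play if $u\ne F(\theta)$ just before its flip.

Let a *checkpoint* $\tau$ be the first step of an Open, or the moment just after the initial head is supplied. A *script from $\tau$* consists of:

- at most $J$ lies $(\lambda,\kappa,y,\zeta,\zeta')$, with $\zeta\ne\zeta'$, on distinct links whose Opens occur at or after $\tau$;
- at most $J$ gates, with flips after $\tau$, that are marked wrong.

A script defines a bijection of $\Theta$ by composing two kinds of maps in time order. Each listed lie acts by the translation described at (3). Each flip adds $F(\theta)$ to its coordinate, or $F(\theta)+1$ if the gate is marked. The *origin* of the script is the pointer that this bijection sends to $0$. Its *signature* is the set of pairs $(\lambda,\kappa)$ of its lies.

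**Lemma A.4 (The head determines the signature).** *Fix the permutations. With probability $1-o(1)$ over the tags, any two scripts from the same checkpoint whose origins share a head have the same signature.*

*Proof.* Suppose $(\lambda,\kappa)$ belongs to the first signature and not the second. Let $(\lambda,\kappa,y,\zeta,\zeta')$ be the corresponding lie. Condition on every tag except $\rho_\lambda(\kappa,y,\zeta)$.

The second origin is now fixed. The first script uses the remaining tag exactly once, as a translation between two fixed bijections. Its origin is thus an injective function of that tag. At most $2^{3c}$ pointers have a given head, so the heads agree with probability at most $2^{3c-D}$.

There are at most $H$ checkpoints, each with at most $\big((2H^22^{4c}+1)(H+1)\big)^J\le2^{5cJ}$ scripts. The union bound is $H2^{10cJ+3c-D}=o(1)$. ∎

**Theorem A.5 (Only the correct head is reliably accepted).** *Assume the events of Lemmas A.2 and A.4. With initial head $p^\star$, some strategy is accepted with probability $1-o(1)$. With any other initial head, every strategy is accepted with probability at most $1/2+o(1)$.*

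*Proof.* For the first claim, supply $\theta^\star$, never lie, announce $u=F(\theta)$ at each gate, and use Lemma A.3(3). There are at most $H$ gates, so by (7) all of them pass with probability at least $1-1/H$. The final pointer is $f_1^{-1}\cdots f_K^{-1}(\theta^\star)=0$, and the play is accepted.

Now fix an initial head other than $p^\star$, and any strategy. Let $\mathcal E$ be the event that some wrong gate reaches its flip with no lie since the start of that gate. Within a gate, the strategy agrees with a lie-free one until its first lie. Without lies the pointer does not change before the flip, so the bit being tested is false. Hence (7) gives $\mathbb P(\mathcal E)\le1/H$.

Consider an accepted play outside $\mathcal E$. Its final pointer is $0$, and each wrong gate contains a lie before its flip. There are three cases.

*No lie.* Then no gate is wrong, so the initial pointer is $\theta^\star$. This contradicts the choice of head.

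*Between $1$ and $J$ lies.* The lies and wrong gates form a script from the first checkpoint, and its origin is the initial pointer. By Lemma A.4, the initial head determines the signature before any coin is flipped. The signature is nonempty, so it prescribes at least one coin. This case has probability at most $1/2$.

*More than $J$ lies.* Let $\tau$ be the checkpoint of the $J$-th last lie. Every wrong gate that flips after $\tau$ contains one of the last $J$ lies. These lies and gates therefore form a script from $\tau$, whose origin is the current pointer at $\tau$. For a fixed $\tau$, the history up to $\tau$ determines its signature by Lemma A.4. At most $2d+2$ of its $J$ links began before $\tau$, one per slot. The others have fresh coins that must take prescribed values. Summing over $\tau$, this case has probability at most $H2^{2d+2-J}=o(1)$. ∎

### A.5 Derivation of the headline statements

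Draw the permutations independently and uniformly. By averaging, fix tags and colors for which the events of Lemmas A.2 and A.4 hold for a $1-o(1)$ fraction of permutation tuples. Call those tuples *good*. The family consists of the MDPs for all tuples.

**Proof of Theorem 4.2.** For a good tuple, Theorem A.5 and $\gamma^T\ge0.99$ give $V^\star(\text{start})\ge0.98H$. Here we use that history-dependent strategies cannot exceed $V^\star$. Conditional on not supplying $p^\star$, any policy earns at most $0.53H$.

An $H/4$-optimal policy earns at least $0.73H$. It therefore supplies $p^\star$ with probability at least $0.2/0.47>1/3$. The law of the initial head can be computed from the policy alone, and at most two heads have probability above $1/3$. So a successful protocol outputs a set of density at most $2^{1-D}$ in $\Theta$ that contains $\theta^\star$.

Give agent $t$ the rows of stage $t$, and let the agents speak in the order $K,\dots,1$. The remaining rows are the same throughout the family and may be assigned to anyone. By Lemma B.3, a protocol with $\Lambda$ bits and at most $K/2$ sweeps succeeds with average probability at most
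$$\frac{32\Lambda}{KN}+2^{5-D}+o(1).\tag{8}$$
By (6), this is $o(1)$ whenever $\Lambda=O(nH^{1-\alpha}/K)$. ∎

**Proof of Corollary 4.3.** Take $K=2L$, which is at most $\sqrt H$, and list the rows in clock order. The agents simulate a pass in one sweep by posting the memory after their own rows. By (1), they use $KLnW\le4nH^{1-\alpha}/K$ bits, so (8) applies. ∎

**Proof of Theorem 4.1.** Take $K=2L$. Add a waiting state $\omega$ with reward zero, and a third action, *restart*, that leads from every other state to $\omega$. At $\omega$, every action stays with probability $1-1/(100H)$ and otherwise moves to a uniformly chosen other state. The trajectory starts at $\omega$.

*Coverage and mixing.* Under uniform behavior, the chain is at $\omega$ two steps after any address with probability at least $1/3$. By Doeblin's criterion, the distance to stationarity after $t$ steps is at most $(2/3)^{\lfloor t/2\rfloor}$. Likewise, three steps after any address, the chain is at any given address with probability at least $1/(300Hn)$. This proves part 1.

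*Values.* The Bellman equation at $\omega$ gives $V^\star(\omega)\le\gamma V^\star(\omega)+1/100$, so $V^\star(\omega)\le H/100$. Treating a restart as a rejection therefore loses at most $H/100$. The bounds $0.98H$ and $0.53H$ remain valid, as does (6).

*Simulating the context.* Use public randomness to draw all behavior actions, all waiting times at $\omega$, and the first state of every excursion from $\omega$. An excursion ends at its first restart action, so its time indices are public. By (2), the probability that some excursion in the context lasts more than $k$ steps is at most $m(2/3)^k=o(1)$.

Stages are separated by $2k$ idle steps. An excursion of at most $k$ steps can therefore use the secret rows of at most one stage, and its first state identifies that stage. The agent of that stage samples the excursion privately. Agent $1$ samples all remaining transitions. Together the agents hold a correctly distributed context, except on the event above.

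*Simulating the reader.* In each loop, every agent posts the sum of $\phi$ over its own transitions, using $nW$ bits. The sum of these messages is the readout. The simulation takes $L=K/2$ sweeps and at most $4nH^{1-\alpha}/K$ bits. By (8), the average success probability of the reader is $o(1)$, which proves part 2. ∎

**Proof of Proposition 4.4.** One loop can retain the earliest $n_0$ transitions from every address, since taking a union and truncating is a commutative monoid operation. This needs bandwidth $\widetilde O(nn_0)$.

Generate the trajectory from an independent list of successors for each address. The retained successors are then the first $n_0$ entries of each list, provided every address is visited $n_0$ times. By the three-step bound above and a Chernoff bound, $m=O(nH(n_0+\log(n/\delta)))$ ensures this with probability $1-\delta/2$.

For part 1 we use Theorem 1 of Li et al. (2020). It states that, with known rewards and any $0<\epsilon\le H$, perturbed model-based planning returns an $\epsilon$-optimal policy with probability $1-\delta$ from $O(H^3\epsilon^{-2}\log(nH/(\epsilon\delta)))$ independent successors per address. At $\epsilon=H/4$ this gives $n_0=\widetilde O(H)$. In distributed planning, the agents draw and post these samples directly.

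For part 2, take $n_0=O(\log(n/\delta))$. The $i$-th rollout of $\pi$ uses the $i$-th successor at every address. It stops at accept, reject or $\omega$. Since the clock increases, it uses no address twice. Rollouts from a given state are therefore independent and correctly distributed. The reward still to come before any restart is known at accept and reject, and ignoring all reward after a restart costs at most $H/100$. Hoeffding's inequality and a union bound over states keep the sampling error below $H/100$. ∎

## B Supporting results

### B.1 Storing bits in one row

**Lemma B.1.** *Let $k$ be a power of two and let $\eta_1,\dots,\eta_k$ be the rows of a Hadamard matrix. Every $\mu\in[-k^{-1/2},k^{-1/2}]^k$ is the mean of a distribution on $\{\pm\eta_1,\dots,\pm\eta_k\}$.*

*Proof.* Write $\mu=\sum_ia_i\eta_i$. Orthogonality gives $k\sum_ia_i^2=\|\mu\|_2^2\le1$, so $\sum_i|a_i|\le1$. Put mass $|a_i|$ on $\operatorname{sign}(a_i)\eta_i$, and split the remaining mass equally between $\pm\eta_1$. ∎

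### B.2 Occupation of the counter

**Lemma B.2.** *Let $\sigma_1,\dots,\sigma_B$ be signs whose conditional means, given the earlier signs, are at most $1/(4\sqrt B)$ in absolute value. Let $y^{(i)}$ be their running sum before step $i$, stopped on reaching $\pm Y$. Fix at most $B^{3/2}/64$ bad cells. Then the expected number of indices $i$ with $|y^{(i)}|<Y$ and $(i,y^{(i)})$ not bad is at least $B/2$.*

*Proof.* First take independent fair signs. By Kolmogorov's inequality, the sum stops with probability at most $B/Y^2=1/16$, which loses at most $B/16$ indices in expectation. Discard also the first $B/16$ indices.

A sum of $i-1$ fair signs takes any given value with probability at most $i^{-1/2}$. Each later bad cell is thus visited with probability at most $4/\sqrt B$, which loses at most $B/16$ more indices. The expected count is at least $13B/16$.

A sign with mean $\beta$ has relative entropy at most $\beta^2$ from a fair sign. By the chain rule and Pinsker's inequality, the actual sequence is within total variation $\sqrt{1/32}<1/4$ of the fair one. The count lies in $[0,B]$, so its expectation is at least $9B/16$. ∎

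### B.3 Chasing permutations

**Lemma B.3.** *Let agent $t\in[K]$ hold a permutation $f_t$ of an $N$-element set. The permutations are independent and uniform. Put $\theta_0=0$ and $\theta_t=f_t(\theta_{t-1})$. Suppose a protocol uses at most $K/2$ sweeps in the order $K,\dots,1$, writes $\Lambda$ bits in total, and outputs a set of at most $\nu N$ elements. Then this set contains $\theta_K$ with probability at most $32\Lambda/(KN)+16\nu$.*

*Proof.* By averaging, assume that the protocol is deterministic. Let agent $t$ write $\Lambda_t$ bits in total.

We extend each turn with extra announcements, which the original protocol ignores. Initially no argument is *pinned*. After its message, agent $t$ repeats the following step while possible. It takes the first pair $(a,a')$ with $a$ unpinned in table $t$ and
$$q=\mathbb P(f_t(a)=a'\mid\text{board})>16/N,$$
and announces whether $f_t(a)=a'$. A positive answer pins $a$. No pair is used twice, so the turn ends. Given the board, the permutations remain independent, and $f_t$ is uniform on some set $\Omega_t$.

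*Few arguments are pinned.* Let $j_t$ be the final number of pins in table $t$. Then $|\Omega_t|\le(N-j_t)!$, so
$$\ln(N!/|\Omega_t|)\ge j_t\ln(N/\mathrm e).$$
The expectation of the left side is the total conditional entropy of what agent $t$ writes. An extra announcement has entropy at most $q\ln(\mathrm e/q)\le q\ln(\mathrm eN/16)$, and the expected sum of these numbers $q$ is $\mathbb Ej_t$. Therefore
$$\mathbb Ej_t\,\ln(N/\mathrm e)\le\Lambda_t\ln2+\mathbb Ej_t\,\ln(\mathrm eN/16).$$
Since $16/\mathrm e^2>2$, we obtain $\mathbb Ej_t\le\Lambda_t$.

*Pointers beyond the frontier are diffuse.* Between turns, let the *frontier* be the least $\tau$ such that $\theta_{\tau-1}$ is unpinned in table $\tau$. The board determines $\tau$ and $\theta_{\tau-1}$. Each value of $\theta_\tau$ then has conditional probability at most $16/N$. Applying independent permutations preserves this bound, so it holds for every $\theta_t$ with $t\ge\tau$.

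*Few steps are gained early.* Call step $t$ *lucky* if $\theta_{t-1}$ is pinned in table $t$ during a turn that starts with frontier below $t$. Given the board at the start of such a turn, the newly pinned set depends only on $f_t$. It is therefore independent of $\theta_{t-1}$, which is diffuse. Summing over turns, step $t$ is lucky with probability at most $16\Lambda_t/N$.

A pinned step that is not lucky was pinned while it was the frontier. This happens at most once per sweep, because the frontier then increases while the later speakers have smaller indices. If all $K$ steps are eventually pinned, at least $K/2$ of them are lucky. By Markov's inequality, this has probability at most $32\Lambda/(KN)$.

Otherwise a frontier exists at the end. Then $\theta_K$ is diffuse given the board, and it lies in the output set with conditional probability at most $16\nu$. ∎
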